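\documentclass{article}

\usepackage{amsfonts, amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}

\title{Large deviations for singularly perturbed jump processes with multistable or hyperbolic fast dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Markov jump process $(X,Y)$ with increments of order $1/A$ is considered, where $Y$ jumps $A$ times more often than $X$ and all rates may depend on both components. Nasri, Simatos and Simonian met this scaling in a Processor-Sharing queue with impatience and noted that no general large deviations principle covers it. We prove such a principle, with action
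\[
\int_0^T \bigl( L + \Lambda - h \bigr) \, \dd t \; + \sum_{\text{switches}} V .
\]
Here $L$ is the averaged Lagrangian of $X$, $\Lambda$ and $h$ are the sum of positive Lyapunov exponents and the entropy of the invariant measure occupied by $Y$, and $V$ is the quasi-potential of the fast process. The fast rates are assumed analytic, and the fast fluid flow dissipative, with a recurrent set made of finitely many equilibria and hyperbolic sets. Equilibria may bifurcate, provided hyperbolic sets only shrink onto equilibria with invertible Jacobian. If $X$ lives in an orthant, the lower bound is restricted to paths that avoid its boundary.

Under further tightness, recurrence and boundary conditions, we obtain the decay rate of the stationary distribution at every interior point. For the queue with impatience, this gives the decay rate in the open quadrant without assuming an asymptotic expansion. In general, stable states of the fast flow do not determine the decay rate: we exhibit a queue whose tail exponent is set by the eigenvalue of an unstable equilibrium.
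\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Model and Main Results}\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

This section introduces the class of processes and the three costs that make up their action functional. The large deviations theorems come next, followed by two queueing applications.

\subsection{Jump processes with a singular scaling}

Nasri, Simatos and Simonian~\cite{NSS} studied a Processor-Sharing (PS) queue with patient and impatient customers, when the latter arrive at a rate of order $A\to\infty$. Both populations are then of size $A$, but one changes $A$ times faster than the other. As observed in~\cite{NSS}, and earlier in~\cite{SS}, the known large deviations principles (LDP) do not apply. The stationary decay rate was therefore computed in~\cite{NSS} from an expansion whose existence was assumed. We treat the general class to which this queue belongs.

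Let $\cX$ be $\R^d$ or $\R_+^d$, and let $\cY$ be $\R^k$ or $\R_+^k$, with interiors $\cX^\circ$ and $\cY^\circ$. A point $z=(x,y)$ of $\cX^\circ\times\cY^\circ$ is called \emph{interior}. We write $[z]_A=[Az]/A$, where $[\,\cdot\,]$ is the componentwise integer part. The process $Z=(X,Y)$ lives on $(\cX\times\cY)\cap\mathbb{Z}^{d+k}/A$ and has generator
\begin{multline}\label{gen}
\Omega_A f(z)=\sum_j a_j(z)\Bigl[f\Bigl(z+\frac{(u_j,u_j')}{A}\Bigr)-f(z)\Bigr]\\
+A\sum_l c_l(z)\Bigl[f\Bigl(z+\frac{(0,v_l)}{A}\Bigr)-f(z)\Bigr].
\end{multline}
The two sums are finite and describe the \emph{slow} and the \emph{fast} transitions. The jump vectors have integer entries, and a transition that would leave the state space has rate zero. The fast drift is $b=\sum_l c_l v_l$. We assume the following.
\begin{itemize}
\item[\textbf{(A1)}] The $u_j$ generate $\mathbb{Z}^d$, and the $v_l$ generate $\mathbb{Z}^k$, as semigroups. Each $a_j$ is bounded, continuous on $\cX\times\cY^\circ$ and positive at interior points. Each $c_l$ is a positive real-analytic function on a neighborhood of $\cX\times\cY$, possibly multiplied by a monomial in $y$ when $\cY=\R_+^k$.
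\item[\textbf{(A2)}] For $x$ in any compact set, there is $c>0$ such that, for all large $|y|$,
\[
y\cdot b(x,y)\leqslant -c\,|y|\Bigl(1+\sum_l c_l(x,y)\Bigr).
\]
\end{itemize}

\subsection{Two time scales and three costs}

On bounded intervals of time $s$, the component $X$ is almost frozen and $Y$ follows the flow $\varphi^x_s$ of $\dot y=b(x,y)$. The component $X$ moves on times $s=At$.

Let $\cR_x$ be the chain recurrent set of $\varphi^x$. It consists of the points $y\in\cY$ which, for every $\rho>0$, lie on a periodic $\rho$-pseudo-orbit of $\varphi_1^x$. Put $\cR=\{(x,y):y\in\cR_x\}$. A \emph{basic set} is a compact, transitive, locally maximal hyperbolic set containing no equilibrium. A hyperbolic periodic orbit is an example.
\begin{itemize}
\item[\textbf{(A3)}] For each $x\in\cX$, the set $\cR_x$ lies in $\cY^\circ$ and is a finite disjoint union of equilibria and basic sets, called its \emph{pieces}. If an equilibrium $(x,y)$ is a limit of points $(x_n,y_n)$ with $y_n$ in a basic set of $\cR_{x_n}$, then $D_yb(x,y)$ is invertible.
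\end{itemize}
Given (A1) and (A2), this holds when $k=1$ and $b(x,\cdot)$ has no zero on $\partial\cY$. It also holds when each flow has a strict Lyapunov function and finitely many equilibria, all in $\cY^\circ$. Pieces need not be stable and equilibria need not be hyperbolic, so folds, cusps and Hopf bifurcations are allowed. Homoclinic loops to equilibria and non-hyperbolic periodic orbits are excluded.

The slow and fast Hamiltonians are
\[
\cH(z,p)=\sum_j a_j(z)(e^{p\cdot u_j}-1),\qquad \cG(z,p)=\sum_l c_l(z)(e^{p\cdot v_l}-1).
\]
We use three costs.
\begin{itemize}
\item The cost of \emph{moving} $X$ with velocity $v$, while $Y$ has occupation measure $m$, is
\[
L(x,m,v)=\sup_{p\in\R^d}\Bigl[p\cdot v-\int\cH(x,y,p)\,m(\dd y)\Bigr].
\]
\item The cost of \emph{holding} $Y$ on a $\varphi^x$-invariant probability $m$ is
\[
\Gamma(x,m)=\Lambda(x,m)-h(x,m).
\]
Here $\Lambda$ is the $m$-average of the sum of positive Lyapunov exponents, and $h$ is the entropy of $\varphi_1^x$ under $m$. We have $\Gamma\geqslant0$ by the Margulis--Ruelle inequality, and we set $\Gamma=+\infty$ if $m$ is not invariant. At an equilibrium $e$, $\Gamma(x,\delta_e)$ is the sum of the positive real parts of the eigenvalues of $D_yb(x,e)$.
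\item The cost of \emph{switching} $Y$ from $y$ to $y'$ is the quasi-potential
\[
V_x(y,y')=\inf_{s>0}V^s_x(y,y'),\qquad V_x^s(y,y')=\inf_\gamma\int_0^s\cG^*(x,\gamma,\dot\gamma).
\]
Here $\cG^*$ is the Legendre transform of $\cG$, and $\gamma$ runs over paths from $y$ to $y'$ in $\cY^\circ$. We extend $V_x$ to $y'\in\partial\cY$ by the lower limit, and put $V_x(y,\cdot)=0$ for $y\in\partial\cY$.
\end{itemize}
On $\cY^\circ$, the function $V_x$ is locally Lipschitz and satisfies the triangle inequality. By transitivity it vanishes between points of the same piece, so pieces can be used as its arguments.

\subsection{Main results}

Fix $T>0$. We record the slow path, the occupation measure of the fast component and its final position:
\[
\omega_A=\Bigl((X(At))_{t\leqslant T},\;\; \dd t\,\delta_{Y(At)}(\dd y),\;\; Y(AT)\Bigr).
\]
The three coordinates carry the Skorokhod, weak and Euclidean topologies. A point of this space is called a \emph{path} and is written $\omega=(x(\cdot),\dd t\,m_t,y')$. It is \emph{interior} if $x(t)\in\cX^\circ$ for all $t$.

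Given a starting point $z_0=(x_0,y_0)$, the path is \emph{admissible} if:
\begin{itemize}
\item $x(\cdot)$ is absolutely continuous and $x(0)=x_0$;
\item for each $t<T$ there is a piece $B_t^+$ of $\cR_{x(t)}$ such that every neighborhood of $B_t^+$ carries $m_{t'}$ for almost all $t'>t$ close enough to $t$;
\item for each $t>0$ there is a piece $B_t^-$ with the same property for $t'<t$.
\end{itemize}
Put $B_0^-=\{y_0\}$ and $B_T^+=\{y'\}$. The action of an admissible path is
\begin{equation}\label{action}
S_T(\omega)=\int_0^T\ell(t)\,\dd t+\sum_{0\leqslant t\leqslant T}V_{x(t)}(B_t^-,B_t^+),
\end{equation}
where
\[
\ell(t)=L(x(t),m_t,\dot x(t))+\Gamma(x(t),m_t).
\]
All other paths have $S_T=+\infty$.

\begin{theorem}\label{T1}
Assume \textnormal{(A1)--(A3)} and let $Z(0)=[z_0]_A$ with $z_0$ interior. For every closed set $\mathcal F$ and every open set $\mathcal O$ of paths,
\begin{align*}
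\limsup_{A\to\infty}\frac1A\log\PP(\omega_A\in\mathcal F)&\leqslant-\inf\{S_T(\omega):\omega\in\mathcal F\},\\
\liminf_{A\to\infty}\frac1A\log\PP(\omega_A\in\mathcal O)&\geqslant-\inf\{S_T(\omega):\omega\in\mathcal O,\ \omega\text{ interior}\}.
\end{align*}
If $\cX=\R^d$, then $\omega_A$ satisfies the full LDP with speed $A$ and good rate function $S_T$.
\end{theorem}

The fast component can thus stay on an unstable piece for a time of order $A$. This costs the same order as one switch between attractors, or as one macroscopic deviation of $X$. The three mechanisms compete because the ratio of the time scales equals the size of the system.

We turn to stationary distributions. Let $Q(z,z')$ be the infimum of $S_T(\omega)$ over all $T$ and all paths started at $z$ with $(x(T),y')=z'$. Call a piece \emph{persistent} if it is a basic set or an equilibrium with invertible Jacobian. We assume the following.
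\begin{itemize}
\item[\textbf{(B1)}] The process $Z$ has a stationary distribution $\Pi_A$, and the family $(\Pi_A)$ is exponentially tight at speed $A$.
\item[\textbf{(B2)}] There are distinct sets $\{x_i\}\times B_i$, $1\leqslant i\leqslant n$, with $x_i\in\cX^\circ$ and $B_i$ a persistent piece of $\cR_{x_i}$, having the following property. For each compact set $\cK$ and each open neighborhood $U$ of their union, there is $T$ such that every path started in $\cK$ with $S_T=0$ satisfies
\[
\int_0^Tm_t\{y:(x(t),y)\in U\}\,\dd t>0 .
\]
We fix a point $z_i$ in each set $\{x_i\}\times B_i$.
\item[\textbf{(B3)}] For interior $z$, the infimum defining $Q(z_i,z)$ can be restricted to interior paths. This is automatic if $\cX=\R^d$.
\end{itemize}

\begin{theorem}\label{T2}
Under \textnormal{(A1)--(A3)} and \textnormal{(B1)--(B3)}, for every interior point $z$,
\begin{equation}\label{decay}
H(z):=-\lim_{A\to\infty}\frac1A\log\Pi_A([z]_A)=\min_{1\leqslant i\leqslant n}\bigl[H_i+Q(z_i,z)\bigr].
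\end{equation}
Here $(H_i)$ is the unique vector with $\min_iH_i=0$ such that, for every nonempty proper subset $I$ of $\{1,\dots,n\}$,
\begin{equation}\label{balance}
\min_{i\in I,\,j\notin I}\bigl[H_i+Q(z_i,z_j)\bigr]=\min_{i\in I,\,j\notin I}\bigl[H_j+Q(z_j,z_i)\bigr].
\end{equation}
\end{theorem}

The additive form of the decay rate found in~\cite{NSS} extends to every monostable fast flow.

\begin{corol}\label{C1}
Assume \textnormal{(A1)--(A3)}, and that $\cR_x$ is a single equilibrium $e(x)$ for every $x$. Admissible paths then have $m_t=\delta_{e(x(t))}$ and
\[
S_T(\omega)=\int_0^TL(x,\delta_{e(x)},\dot x)\,\dd t+V_{x(T)}\bigl(e(x(T)),y'\bigr).
\]
If \textnormal{(B1)--(B3)} also hold, then $H(x,y)=H(x,e(x))+V_x(e(x),y)$ at interior points.
\end{corol}

\subsection{Application to Processor-Sharing queues}

Take $\cX=\cY=\R_+$. In the queue of~\cite{NSS}, $AX$ and $AY$ count the patient and the impatient customers. The slow jumps $(1,0)$, $(-1,0)$ and $(0,-1)$ have rates $\alpha$, $\mu x/(x+y)$ and $\nu y/(x+y)$, with $0/0=0$. The fast jumps $+1$ and $-1$ have $c_+=\theta$ and $c_-=\theta y$.

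\begin{corol}\label{C2}
If $\varrho=\alpha/\mu<1$, the decay rate of this queue exists for all $x,y>0$ and equals $\Phi(x)+\Psi(y)$, where
\[
\Phi(x)=x\log\frac x\varrho-(x+1)\log(x+1)-\log(1-\varrho),\qquad\Psi(y)=y\log y-y+1 .
\]
\end{corol}

The formula is due to~\cite{NSS}. The corollary removes the assumed expansion, but does not address the prefactor or the two axes.

The next example shows that the holding cost can change the answer. Consider a PS queue with $A$ permanent customers, whose arrivals are modulated by a bistable population $Y$. The slow jumps $(1,0)$ and $(-1,0)$ have rates $\alpha(y)$ and $\mu x/(x+1)$. The fast jumps $\pm1$ have
\[
c_+=6\theta(1+y^2),\qquad c_-=\theta y(11+y^2),
\]
so that $b=-\theta(y-1)(y-2)(y-3)$. The equilibria $1$ and $3$ are stable, and $2$ is unstable with eigenvalue $\theta$.

\begin{theorem}\label{T3}
Let $\alpha(\cdot)$ be continuous and positive, with
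\[
\alpha(1)=\alpha(3)=\alpha_0<\alpha_1=\alpha(2)=\max\alpha<\mu .
\]
Let $p_0=\log(\mu/\alpha_0)$, and let $p_1$ be the positive root of
\begin{equation}\label{root}
\alpha_1(e^p-1)+\mu(e^{-p}-1)=\theta .
\end{equation}
The decay rate $H(x,y)$ exists for all $x,y>0$, and
\[
\lim_{x\to\infty}\frac{H(x,y)}{x}=\min(p_0,p_1).
\]
Moreover, $p_1<p_0$ if and only if $\theta<(\alpha_1-\alpha_0)(\mu/\alpha_0-1)$.
\end{theorem}

Averaging over the two stable states, with any weights, predicts the exponent $p_0$. When $\theta$ is below the stated threshold, this prediction is wrong: it is cheaper to build a long queue while $Y$ sits at its unstable equilibrium.

\subsection{Organization of paper}

Section~\ref{sec:lit} compares these results with earlier work, and Section~\ref{sec:prel} collects the tools. The upper and lower bounds of Theorem~\ref{T1} are proved in Sections~\ref{sec:up} and~\ref{sec:low}. Section~\ref{sec:stat} proves Theorem~\ref{T2} and both corollaries, and Section~\ref{sec:ex} proves Theorem~\ref{T3}. Appendix~\ref{app} contains the proofs of two estimates on bounded time intervals.

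%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotics of processes with two time scales}\label{sec:lit}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Each term of~\eqref{action} has a history, which we recall before the proofs.

\subsection{Large Deviations Principles}

When all rates have the same order, the LDP and its use for stationary distributions are classical~\cite{FW,SW}. Theorem~\ref{T2} follows the scheme of~\cite[Chap.~6]{FW}. For two time scales, three situations have been studied.
\begin{itemize}
\item \emph{The fast noise does not vanish.} See~\cite[Chap.~7]{FW} and~\cite{BDG,KS,Pop,Puh}. The frozen fast process is then a fixed ergodic process, and the Hamiltonian is a principal eigenvalue. In~\eqref{gen}, the frozen process depends on $A$ and may need an exponentially long time to mix.
\item \emph{The fast noise vanishes, with a single stable equilibrium.} Budhiraja and Zoubouloglou~\cite{BZ} prove LDPs for diffusions of this type. Switches and unstable pieces do not arise.
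\item \emph{The fast motion is deterministic.} Kifer~\cite{Kif09} obtains large deviations for fully coupled systems whose fast motion stays near a hyperbolic attractor. The rate $\Lambda-h$ appears there, as in the uncoupled theory of Bowen and Ruelle~\cite{BR} and Young~\cite{You}. Noise-induced switches are absent.
\end{itemize}

\subsection{Small noise near unstable sets}

For autonomous systems, Kifer~\cite{Kif90} identified the small-noise limit of principal eigenvalues near hyperbolic sets with a topological pressure. Proposition~\ref{P2} below is an estimate of this kind. It has to allow lattice noise, degenerate equilibria, and a random parameter $X$ that reacts to $Y$.

For gradient diffusions without a slow variable, observed over a time equal to the inverse temperature, two variational limits are known. Pinski, Stuart and Theil~\cite{PST} computed the limit of the Onsager--Machlup functional. Lu, Stuart and Weber~\cite{LSW} computed that of the relative entropy of Gaussian approximations. The latter is a sum of switching costs and of a penalty for time spent at saddles, and it is the closest precursor of~\eqref{action} that we know. Neither result is an LDP.

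Transitions in slow-fast diffusions with unstable branches have also been studied by formal and numerical methods~\cite{Bor,GV}. In~\cite{Bor}, the Freidlin--Wentzell action is corrected by the Onsager--Machlup term $\frac12\operatorname{div}b$. For our processes and topology, the correction is $\Gamma$.

We know of no earlier LDP that combines a coupled slow motion, switches of the fast component and sojourns on unstable sets.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminary results}\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

From now on (A1)--(A3) hold. The letters $c$ and $C$ denote positive constants independent of $A$. We write $\hat\varphi_s(x,y)=(x,\varphi_s^x(y))$ and $M_s=D\varphi_s^x(y)$.

\subsection{Estimates on the process}

The slow transitions are dominated by a Poisson process of constant rate. Hence $X(A\,\cdot)$ is exponentially tight, and a slow path that is not absolutely continuous has infinite local rate.

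While $X$ stays in a compact set, (A2) shows that $\Omega_A\exp(\varepsilon A\sqrt{1+|y|^2})$ is negative outside a ball when $\varepsilon$ is small. It is therefore at most $e^{CA}$. Dynkin's formula then gives the following \emph{confinement} property. Given $T$, $\kappa$ and a compact set of initial states, there is a compact set that $Z$ leaves before time $AT$ with probability at most $e^{-\kappa A}$. In particular, $\omega_A$ is exponentially tight.

Let $D=\sum_lc_lv_lv_l^\top$. For $z\in\cR$, put
\[
\Sigma_\tau(z)=\int_0^\tau M_\tau M_s^{-1}\,D(\hat\varphi_sz)\,(M_\tau M_s^{-1})^\top\,\dd s .
\]
The next two lemmas adapt classical results and are proved in Appendix~\ref{app}.

\begin{lemma}\label{L1}
Fix $\tau>0$.

\textnormal{(a)} Uniformly for $z$ in a compact set and $0<\rho\leqslant1$,
\[
\PP_z\Bigl(\sup_{s\leqslant\tau}|Z(s)-\hat\varphi_sz|>\rho\Bigr)\leqslant Ce^{-cA\rho^2}.
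\]

\textnormal{(b)} Let $Z(0)=(x_A,y_A)\to z\in\cR$. Let $N_j$ count the slow transitions of type $j$ in $[0,\tau]$, and let $\xi_A=\sqrt A\,(Y(\tau)-\varphi_\tau^{x_A}(y_A))$. These variables converge jointly in law to independent variables. The limit of $N_j$ is Poisson with mean $\int_0^\tau a_j(\hat\varphi_sz)\,\dd s$. The limit $\xi$ of $\xi_A$ is centered Gaussian with covariance $\Sigma_\tau(z)$.
\end{lemma}

\begin{lemma}\label{L2}
\textnormal{(a)} Let $s$ range over a compact subset of $(0,\infty)$. Let the lattice points $(x,y)$ and $(x',y')$ range over a compact set of interior points, with $|x-x'|\leqslant C/A$. Uniformly, the process goes from $(x,y)$ at time $0$ to $(x',y')$ at time $s$, with $O(1)$ slow transitions, with probability at least
\[
\exp\bigl(-A[V^s_x(y,y')+o(1)]\bigr).
\]

\textnormal{(b)} The function $V_x^s(y,y')$ is upper semicontinuous in $(s,x,y,y')$. As $s\to\infty$, it converges to $V_x(y,y')$ uniformly when one of $y,y'$ ranges over a piece of $\cR_x$ and the other is fixed in $\cY^\circ$ or ranges over a piece.
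\end{lemma}

\subsection{Geometry of the fast flow}

By (A2) and the definition of chain recurrence, the part of $\cR$ above a compact subset of $\cX$ is compact. Pieces are connected. We use four further facts, and refer to~\cite{FH} for the standard theory of hyperbolic flows. In (F1)--(F3), $B$ is a piece of $\cR_{x_0}$ and $\varphi=\varphi^{x_0}$.

\medskip
\textbf{(F1) Splitting.} Over $B$ there is a continuous invariant splitting $\R^k=E^u\oplus E^c$, with projections $\pi^u$ and $\pi^c$. The map $M_s$ expands $E^u$ exponentially and grows at most polynomially on $E^c$. For a basic set, $E^c$ is the sum of the stable bundle and the flow direction. For an equilibrium, it is the spectral subspace of the eigenvalues with nonpositive real part.

The restriction $M_s^u$ of $M_s$ to $E^u$ has Jacobian
\[
J_s(y)=\exp\int_0^s\lambda(\varphi_{s'}y)\,\dd s'
\]
for a continuous function $\lambda$ on $B$, and $\Lambda(x_0,m)=\int\lambda\,\dd m$.

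For the Gaussian vector $\xi$ of Lemma~\ref{L1}, the vector $\xi'=(M_\tau^u)^{-1}\pi^u\xi$ has the law of $\int_0^\tau(M_s^u)^{-1}\pi^uD^{1/2}\dd W_s$, where $W$ is a Brownian motion. The variance of $\pi^c\xi$ is at most polynomial in $\tau$. Hence, with constants independent of $\tau\geqslant2$ and $y\in B$,
\begin{equation}\label{cov}
c\,I\leqslant\operatorname{Cov}(\xi')\leqslant C\,I\ \text{ on }E^u,\qquad\det\Sigma_\tau(x_0,y)\leqslant\tau^CJ_\tau(y)^2 .
\end{equation}

\medskip
\textbf{(F2) Pressure and entropy.} For continuous $f$ on $B$, let $P(f)$ be the supremum of $h(x_0,m)+\int f\,\dd m$ over invariant $m$ on $B$. A set $F\subset B$ is $(s,\delta)$-separated if the orbits of any two of its points are more than $\delta$ apart at some time in $[0,s]$. By the variational principle, given $\delta,\eta>0$, for large $s$ every such set satisfies
\[
\sum_{y\in F}\exp\int_0^sf(\varphi_{s'}y)\,\dd s'\leqslant e^{s(P(f)+\eta)} .
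\]
Entropy is affine and upper semicontinuous on $B$. Convex duality thus gives, for every probability $m$ on $B$,
\begin{equation}\label{dual}
\Gamma(x_0,m)=\sup\Bigl\{\int g\,\dd m:\ g\text{ continuous},\ P(g-\lambda)=0\Bigr\}.
\end{equation}
We also use Katok's entropy formula~\cite{Kat}. If $m$ is ergodic and $\eta>0$, there is $\delta>0$ such that, for large $s$, every set of $m$-measure at least $1/2$ contains an $(s,\delta)$-separated set with at least $e^{s(h(x_0,m)-\eta)}$ points.

\medskip
\textbf{(F3) Continuation.} Let $B$ be persistent. For $x$ in a ball around $x_0$, there are continuous maps $\psi_x:B\to\cY^\circ$ and $\vartheta_x:B\to(0,\infty)$, uniformly Lipschitz in $x$, with $\psi_{x_0}=\mathrm{id}$, $\vartheta_{x_0}=1$ and
\[
\vartheta_x(y)\,\frac{\dd}{\dd s}\Big|_{s=0}\psi_x(\varphi_sy)=b(x,\psi_x(y)).
\]
The \emph{continuation} $\psi_x(B)$ is a piece of $\cR_x$. For an equilibrium, this is the implicit function theorem. For a basic set, it is structural stability with smooth dependence on parameters~\cite{Con,LMM}. In that case, local maximality shows that $\psi_x(B)$ is the only piece of $\cR_x$ near $B$.

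\medskip
\textbf{(F4) The set of equilibria.} Above a compact box, the equilibria form a compact semianalytic set with finite fibers. This set is a finite union of graphs $\cS_j$ of analytic subanalytic maps, defined on connected submanifolds of $\R^d$. By Kurdyka's theorem~\cite{Kur}, the submanifolds can be chosen so that any two points $x,x'$ of one of them are joined inside it by a smooth arc of length at most $C|x-x'|$.

The curve selection lemma provides short arcs at both ends. Thus, for every $\varepsilon>0$, any two points $(x,y),(x',y')$ of the closure $\overline\cS_j$ are joined in $\overline\cS_j$ by a rectifiable arc whose projection on $\R^d$ has length at most $C|x-x'|+\varepsilon$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{T1}: upper bound}\label{sec:up}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We cut the trajectory into a bounded number of sojourns near pieces, then bound the probability of a sojourn and of a switch. Until Section~\ref{sec:assemble}, we fix any $x_0\in\cX$ and a compact set $\cK$, and write $\varphi=\varphi^{x_0}$. Pieces are those of $\cR_{x_0}$. All bounds hold for large $A$, uniformly in the initial state.

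\subsection{Decomposition into sojourns}

Let $r>0$ be small enough for the closed $r$-neighborhoods of the pieces to be disjoint. A time interval $[i,i+1]$, $i\in\mathbb N$, is a \emph{$B$-block} if throughout it $Z(s)$ is within $r$ of both $\{x_0\}\times B$ and $\hat\varphi_{s-i}Z(i)$. A block that is not a $B$-block for any piece $B$ is \emph{exceptional}, and so is an incomplete final block. Blocks attached to different pieces cannot be adjacent.

\begin{lemma}\label{L3}
Given $r$ and $\kappa$, there are $\delta>0$ and $K$ with the following property. With probability at least $1-e^{-\kappa A}$, at most $K$ exceptional blocks occur before the earlier of time $AT$ and the exit from $\cK\cap\{|x-x_0|\leqslant\delta\}$.
\end{lemma}

\begin{proof}
For every $r'>0$ there are $\rho>0$ and $N$ such that any $\rho$-pseudo-orbit of $\varphi_1$ in the projection of $\cK$ has at most $N$ points at distance $\geqslant r'$ from $\cR_{x_0}$. Otherwise, arbitrarily fine pseudo-orbits would contain two such points arbitrarily close to each other. A limit of these points would be chain recurrent, which is impossible.

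Take $r'$ and $\rho$ small compared with $r$. Call a block bad if $Z$ deviates from the flow by more than $\rho/2$ during it. By Lemma~\ref{L1}(a), at least $K'$ bad blocks occur with probability at most $(CAT)^{K'}e^{-cAK'}$. This is below $e^{-\kappa A}$ for large $K'$. If $\delta$ is small, the points $Y(i)$ between two bad blocks form a $\rho$-pseudo-orbit. All but $N$ of the corresponding blocks start within $r'$ of a piece, and so are not exceptional.
\end{proof}

\subsection{Cost of a sojourn}

The following estimate is the source of the term $\Lambda$. It is essential that $C_0$ does not depend on $\tau$.

\begin{prop}\label{P1}
For each piece $B$ there are constants $C_0$ and $q$ such that, for every large $\tau$ and every small enough $\delta>0$, the following holds. For all $n$ and all $y_0,\dots,y_n\in B$ with $|\varphi_\tau y_i-y_{i+1}|\leqslant2\delta$,
\[
\PP\bigl(|Z(i\tau)-(x_0,y_i)|\leqslant\delta,\ 0\leqslant i\leqslant n\bigr)\leqslant A^q\prod_{i<n}\frac{C_0}{J_\tau(y_i)} .
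\]
\end{prop}

\begin{proof}
We may assume $E^u\neq\{0\}$. Let $\varsigma=\|(M_\tau^u)^{-1}\|^{-1}$, which grows exponentially in $\tau$. Choose $q>k$ so that $\varsigma^q\geqslant cJ_\tau$ on $B$ for all $\tau$, and put
\[
f(w)=(1+|w|)^{-q}.
\]
Fix a large $\tau$, and then a small $\varepsilon\in(0,1)$.

\textbf{(a) Distance to a center-stable graph.} At step $i$, use the coordinates
\[
z^u=\pi^u_{y_i}(y-y_i),\qquad z^c=\bigl(\beta(x-x_0),\ \pi^c_{y_i}(y-y_i)\bigr),
\]
where $\beta$ is a large weight. In the coordinates of steps $i$ and $i+1$, the map $\hat\varphi_\tau$ on the $\delta$-ball around $(x_0,y_i)$ reads
\[
(z^u,z^c)\longmapsto\bigl(L_i^uz^u+R_i^u(z^u,z^c),\ L_i^cz^c+R_i^c(z^u,z^c)\bigr),
\]
with $L_i^u=\pi^u_{y_{i+1}}M_\tau|_{E^u}$ and $L_i^c=\mathrm{id}\oplus\pi^c_{y_{i+1}}M_\tau|_{E^c}$.

The dependence on $x$ contributes $O(1/\beta)$ to the derivative of $R_i=(R_i^u,R_i^c)$. The other contributions vanish with $\delta$, by continuity of the splitting. Choosing $\beta$ large and then $\delta$ small, we make $R_i$ $\varepsilon$-Lipschitz with $|R_i(0)|\leqslant1$. Extend it to the whole space with the same Lipschitz constant. By (F1), since $\tau$ is large,
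\[
\|(L_i^u)^{-1}\|\,(\|L_i^c\|+2)\leqslant1/4 .
\]

We now apply Hadamard's graph transform backwards. Put $G_n=0$, and let $G_i(z^c)$ be the fixed point of the contraction
\[
z^u\longmapsto(L_i^u)^{-1}\bigl[G_{i+1}\bigl(L_i^cz^c+R_i^c(z^u,z^c)\bigr)-R_i^u(z^u,z^c)\bigr].
\]
By induction, $G_i$ is $\varepsilon$-Lipschitz and $|G_i(0)|\leqslant1$. Let $d_i(z)=z^u-G_i(z^c)$. The function $d_{i+1}\circ\hat\varphi_\tau$ vanishes where $d_i$ does. Varying $z^u$ at fixed $z^c$ therefore gives
\[
|d_{i+1}(\hat\varphi_\tau z)-L_i^ud_i(z)|\leqslant2\varepsilon|d_i(z)| .
\]

Set $w_i=\sqrt A\,d_i(Z(i\tau))$. If $Z(i\tau)$ lies in the $\delta$-ball, with $\delta$ small and $A\geqslant\beta^2$, then $|w_i|\leqslant3\sqrt A$ and
\begin{equation}\label{rec}
\bigl|w_{i+1}-M_\tau^uw_i-\pi^u\xi_A\bigr|\leqslant C\varepsilon\,(|w_i|+|\xi_A|+N).
\end{equation}
Here $\xi_A$ and $N=\sum_jN_j$ are the variables of Lemma~\ref{L1} for this step. The map $M_\tau^u$ is taken at $y_i$, and $\pi^u$ at $\varphi_\tau y_i$.

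\textbf{(b) The linear Gaussian step.} We claim that, with $C$ independent of $\tau$,
\begin{equation}\label{lin}
\EE f\bigl(M_\tau^u(w+\xi')\bigr)\leqslant Cf(w)/J_\tau,\qquad w\in E^u .
\end{equation}
If $|w|\geqslant1$ and $|\xi'|\leqslant|w|/2$, the integrand is at most $(4/\varsigma)^qf(w)$. On the remaining set, the density of $\xi'$ is at most $Cf(w)$ by~\eqref{cov}, while $\int_{E^u}f(M_\tau^uw')\,\dd w'\leqslant C/J_\tau$. This proves~\eqref{lin}.

\textbf{(c) The actual step.} Condition on $Z(i\tau)$ in the ball, with $w_i=w$. By Lemma~\ref{L1}(a) and the Poisson tail of $N$, the event $|\xi_A|+N>c|w|$ has probability at most $C_\tau e^{-c_\tau|w|}$. Outside this event, \eqref{rec} gives $|w_{i+1}|\geqslant\varsigma|w|/2$. Hence
\begin{equation}\label{super}
\EE f(w_{i+1})\leqslant C_0f(w)/J_\tau(y_i)
\end{equation}
for $|w|\geqslant w_*$. Here $C_0$ is independent of $\tau$, and $w_*$ depends on $\tau$ but not on $\varepsilon$ or $\delta$.

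For $|w|\leqslant w_*$, use~\eqref{rec} and Lemma~\ref{L1}(b). As $\varepsilon,\delta\to0$ and $A\to\infty$, the difference between $\EE f(w_{i+1})$ and the left side of~\eqref{lin} tends to $0$ uniformly. So~\eqref{super} holds for these $w$ too, if $C_0$ exceeds the constant in~\eqref{lin}.

It remains to iterate~\eqref{super}. On the event in the statement, $f(w_0)\leqslant1$ and $f(w_n)\geqslant A^{-q}$.
\end{proof}

Summing over the orbits of $B$ brings in the entropy.

\begin{prop}\label{P2}
Let $g$ be bounded and continuous on $\cY$, with $P(g-\lambda)=0$ on $B$. For every $\eta>0$ and every small enough $r$, we have for all $n$
\[
\EE\Bigl[\exp\int_0^ng(Y(s))\,\dd s\ ;\ \text{the first $n$ blocks are $B$-blocks}\Bigr]\leqslant CA^qe^{\eta n}.
\]
\end{prop}

\begin{proof}
Choose a large integer $\tau$ with $\log C_0\leqslant\eta\tau/3$. Take $\delta$ as in Proposition~\ref{P1}, and so small that $g$ varies by at most $\eta/3$ within distance $\delta$ of a point of $B$. By (F2), there are a multiple $\tau'$ of $\tau$ and a maximal $(\tau',\delta/2)$-separated set $F\subset B$ with
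\[
\sum_{y\in F}\exp\int_0^{\tau'}(g-\lambda)(\varphi_sy)\,\dd s\leqslant e^{\eta\tau'/3}.
\]
If $r$ is small, then during $\tau'$ consecutive $B$-blocks $Z$ stays within $\delta/2$ of an orbit in $\{x_0\}\times B$. It thus stays within $\delta$ of the orbit of a point of $\{x_0\}\times F$.

At the price of a constant, assume $n=n'\tau'$. The event is then covered by events indexed by words $(y^1,\dots,y^{n'})$ in $F^{n'}$. For a word that can occur, sampling its orbit segments at multiples of $\tau$ gives a sequence as in Proposition~\ref{P1}. The word therefore contributes at most
\[
A^qe^{2\eta n/3}\prod_{i\leqslant n'}\exp\int_0^{\tau'}(g-\lambda)(\varphi_sy^i)\,\dd s .
\]
Summing over the words gives the result.
\end{proof}

\subsection{Cost of a switch}

\begin{prop}\label{P3}
Let each of $B,B'$ be a piece or a point of $\cY$, and let $\kappa,\eta>0$. Consider the event that $Y$ comes within $\delta$ of $B$ and later within $\delta$ of $B'$, before time $AT$ and before $Z$ leaves $\cK\cap\{|x-x_0|\leqslant\delta\}$. For small $\delta$, its probability is at most
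\[
\exp\bigl(-A[V_{x_0}(B,B')\wedge\kappa-\eta]\bigr).
\]
\end{prop}

\begin{proof}
We may assume $B\subset\cY^\circ$. The function $W_0=V_{x_0}(B,\cdot)$ is locally Lipschitz on $\cY^\circ$ and constant on each piece. Where it is differentiable, $\nabla W_0\cdot v\leqslant\cG^*(x_0,y,v)$ for all $v$. Hence $\cG(x_0,y,\nabla W_0)\leqslant0$ almost everywhere.

Choose a $C^1$ function $\chi$ within $\eta$ of the identity, with $0\leqslant\chi'\leqslant1$, that is constant near each value taken by $W_0$ on a piece. Since $\cG$ is convex and vanishes at $p=0$, the function $W_1=\chi\circ W_0$ satisfies the same inequality. It is constant on the $3r$-neighborhood of each piece, for some $r>0$. Let $K$ be given by Lemma~\ref{L3} for this $r$ and $\kappa$.

Fix $y_\circ\in\cY^\circ$ and put $y_\varepsilon=(1-\varepsilon)y+\varepsilon y_\circ$. Let $W(y)$ be the value at $y_\varepsilon$ of a mollification of $W_1$. By convexity, $\cG(x_0,y_\varepsilon,\nabla W(y))\leqslant o(1)$ as the mollifier shrinks. The monomial form in (A1) gives $c_l(x_0,y)\leqslant(1+o(1))\,c_l(x_0,y_\varepsilon)$ as $\varepsilon\to0$, uniformly on compact sets. Choosing $\varepsilon$, then the mollifier, then $\delta$, we obtain a smooth function $W$ such that:
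\begin{itemize}
\item $\cG(z,\nabla W(y))\leqslant\eta/K$ on $\cK\cap\{|x-x_0|\leqslant\delta\}$;
\item $W$ is constant on the $2r$-neighborhood of each piece;
\item $W\leqslant2\eta$ within $\delta$ of $B$, and $W\geqslant V_{x_0}(B,B')\wedge\kappa-2\eta$ within $\delta$ of $B'$.
\end{itemize}
The function $e^{-AW}\Omega_Ae^{AW}$ vanishes during non-exceptional blocks, and is at most $\eta A/K+O(1)$ otherwise. Outside an event of probability $e^{-\kappa A}$, its integral over any relevant time interval is thus at most $\eta A+O(1)$.

Start the exponential martingale of $AW$ when $Y$ first comes within $\delta$ of $B$. Doob's inequality gives the claim with $6\eta$ in place of $\eta$.
\end{proof}

\subsection{The local upper bound}\label{sec:assemble}

Let $Z(0)\to z_0$, where $z_0$ is any point of $\cX\times\cY$, and let $A\to\infty$ along any sequence. We prove that
\begin{equation}\label{local}
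\underline S(\omega):=\sup_{\mathcal O\ni\omega}\ \liminf_{A\to\infty}-\frac1A\log\PP(\omega_A\in\mathcal O)\ \geqslant\ S_T(\omega),
\end{equation}
where $\mathcal O$ runs over the open neighborhoods of $\omega$. With exponential tightness, this gives the upper bound of Theorem~\ref{T1}.

Suppose $\underline S(\omega)<\kappa<\infty$. By confinement, we may restrict to trajectories that stay in a compact set $\cK$. The slow path is absolutely continuous and starts at $x_0$.

\textbf{(a) Admissibility.} Fix $t$ and a small $r$. Apply Lemma~\ref{L3} at the point $x(t)$, with level $\kappa+1$, on an interval around $t$ where $|x(\cdot)-x(t)|<\delta/2$. Since $\underline S(\omega)<\kappa$, the path $\omega$ is a limit of trajectories having at most $K$ exceptional blocks in this interval. Extract a subsequence along which the rescaled positions of these blocks converge and the pieces between them are fixed.

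The interval then splits into at most $K+1$ subintervals. On each of them, $m_{t'}$ is carried for almost all $t'$ by the closed $r$-neighborhood of one piece of $\cR_{x(t)}$. Letting $r\to0$ gives $B_t^-$ and $B_t^+$.

\textbf{(b) The integral term.} Fix $n$ and $\eta>0$. Almost every $t$ is a Lebesgue point of $\dot x$, of $\ell\wedge n$, and of $m$ in the weak sense. At such a point, $m_t$ is carried by $B=B_t^+$. By~\eqref{dual}, there are $p$ and a bounded continuous $g$ with $P(g-\lambda)=0$ and
\[
p\cdot\dot x(t)+\int\bigl[g(y)-\cH(x(t),y,p)\bigr]m_t(\dd y)\geqslant\ell(t)\wedge n-\eta .
\]
Let $\widetilde\PP$ be the law of the process with slow rates $a_je^{p\cdot u_j}$. This process satisfies (A1)--(A3) with the same fast flow. For it, take $r$ from Proposition~\ref{P2}, and take $\delta$ and $K$ from Lemma~\ref{L3} with level $T\|g\|_\infty+1$.

On the time interval $[At,A(t+\Delta)]$, let $\mathcal E$ be the event that:
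\begin{itemize}
\item $Z$ stays in $\cK\cap\{|x-x(t)|\leqslant\delta\}$;
\item $Y$ is farther than $r$ from $B$ for at most a fraction $\eta/(1+\|g\|_\infty)$ of the time;
\item the quantity
\[
Ap\cdot\bigl[X(A(t+\Delta))-X(At)\bigr]+\int\bigl[g(Y)-\cH(Z,p)\bigr]\dd s
\]
is at least $A\Delta(\ell(t)\wedge n-2\eta)$.
\end{itemize}
For every small $\Delta$, this event holds when $\omega_A$ is close enough to $\omega$. By Girsanov's formula, conditionally on the state at time $At$,
\[
\PP(\mathcal E)\leqslant e^{-A\Delta(\ell(t)\wedge n-2\eta)}\ \widetilde\EE\bigl[e^{\int g(Y)\dd s};\mathcal E\bigr].
\]
Trajectories with more than $K$ exceptional blocks contribute at most $e^{-A}$ to the expectation. For the others, the $B$-blocks form at most $K+1$ runs, which have polynomially many possible positions. The remaining blocks contribute at most $\eta A\Delta+O(1)$ to $\int g$. Proposition~\ref{P2} and the Markov property bound the expectation by $A^Ce^{2\eta A\Delta}$. Hence, for small $\Delta$ and large $A$,
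\begin{equation}\label{interval}
\PP(\mathcal E)\leqslant\exp\Bigl(-A\int_t^{t+\Delta}(\ell\wedge n-6\eta)\Bigr).
\end{equation}

\textbf{(c) Conclusion.} Choose finitely many times and surround them by short disjoint windows. If $\omega_A$ is close to $\omega$, the event of Proposition~\ref{P3} occurs in each window, with $B=B_t^-$ and $B'=B_t^+$. By Vitali's theorem, finitely many disjoint intervals satisfying~\eqref{interval} cover the rest of $[0,T]$, up to a set of arbitrarily small measure.

The Markov property multiplies these bounds. Shrink the windows, let $\eta\to0$ and $n\to\infty$, and exhaust the switching times. This gives
\[
\underline S(\omega)\geqslant\int_0^T\ell\,\dd t+\sum_tV_{x(t)}(B_t^-,B_t^+)\wedge\kappa .
\]
Since $\underline S(\omega)<\kappa$, the truncation has no effect, and~\eqref{local} follows.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{T1}: lower bound}\label{sec:low}
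%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We make $Y$ follow a prescribed curve within $A^{-1/2}$, while $X$ follows its path up to $O(1/A)$. This precision on $X$ lets us pass through bifurcations.

\subsection{Following a guide}

Fix a compact box in $\cX^\circ$ and a constant $C_1$. A \emph{guide} is a Lipschitz curve $\zeta(s)=(x(s/A),\gamma(s))$ in $\cR$, with $x(\cdot)$ in the box, such that
\[
|\dot x|\leqslant C_1,\qquad|\dot\gamma-b(\zeta)|\leqslant C_1/A .
\]
The process is \emph{on the guide} at time $s$ if $X(s)=[x(s/A)]_A$ and $|Y(s)-\gamma(s)|\leqslant A^{-1/2}$. For $z=(x,y)\in\cR$, let $m_{\tau,z}=\tau^{-1}\int_0^\tau\delta_{\varphi^x_sy}\,\dd s$, and define the continuous function
\[
\ell_\tau(z,v)=L(x,m_{\tau,z},v)+\frac{\log\det\Sigma_\tau(z)}{2\tau}+C_2\frac{\log\tau}{\tau}.
\]

\begin{prop}\label{P4}
The constant $C_2$ can be chosen so that the following holds for each $\tau\geqslant2$ and large $A$, uniformly over guides. Let $v$ be the mean of $\dot x$ on $[s/A,(s+\tau)/A]$. If $Z$ is on the guide at time $s$, then with probability at least $\exp(-\tau\ell_\tau(\zeta(s),v))$ it is on the guide at time $s+\tau$ and within $A^{-1/3}$ of it in between.
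\end{prop}

\begin{proof}
By compactness, it suffices to argue along sequences for which $\zeta(s)\to z$, $v$ converges, and $\sqrt A(Y(s)-\gamma(s))\to w$ with $|w|\leqslant1$. We may also assume that the required increment $u\in\mathbb Z^d$ of $AX$ is constant. It satisfies $|u-\tau v|\leqslant\sqrt d$. By Gronwall's lemma,
\[
\sqrt A\,\bigl(Y(s+\tau)-\gamma(s+\tau)\bigr)=M_\tau w+\xi_A+o(1).
\]
By Lemma~\ref{L1}, the probability in question tends to
\[
\PP\Bigl(\sum_jN_ju_j=u\Bigr)\ \PP\bigl(|M_\tau w+\xi|<1\bigr),
\]
where the $N_j$ are independent Poisson variables with means $\tau\bar a_j$, and $\bar a_j=\int a_j(x,y)\,m_{\tau,z}(\dd y)$.

Keeping only the first and the last unit of time in the definition of $\Sigma_\tau$ gives
\[
\Sigma_\tau\geqslant c\,(I+M_\tau M_\tau^\top),
\]
with $c$ independent of $\tau$. The density of $M_\tau w+\xi$ on the unit ball is therefore at least $c(\det\Sigma_\tau)^{-1/2}$.

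Let $p$ attain the supremum in $L(x,m_{\tau,z},v)$, and put $f_j=\bar a_je^{p\cdot u_j}$. These numbers lie in a fixed compact subset of $(0,\infty)$, and
\[
\sum_jf_ju_j=v,\qquad L=\sum_j\bigl(f_j\log(f_j/\bar a_j)-f_j+\bar a_j\bigr).
\]
By (A1), there are nonnegative integers $n_j=\tau f_j+O(1)$ with $\sum_jn_ju_j=u$. Stirling's formula gives $\prod_j\PP(N_j=n_j)\geqslant\tau^{-C}e^{-\tau L}$. The result follows for $C_2$ large.
\end{proof}

A \emph{leg} consists of a Lipschitz path $x:[t_1,t_2]\to\cX^\circ$, a piece $B$ of $\cR_{x(t_1)}$ and a piece $B'$ of $\cR_{x(t_2)}$. It has \emph{cost at most $I$} if the following holds for all $y_1,y_2\in\cY^\circ$, all $\eta>0$ and large $A$. Started from $[(x(t_1),y_1)]_A$ at time $At_1$, the process is at $[(x(t_2),y_2)]_A$ at time $At_2$, with $X(A\,\cdot)$ within $A^{-1/3}$ of $x(\cdot)$, with probability at least
\begin{equation}\label{leg}
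\exp\Bigl(-A\bigl[I+V_{x(t_1)}(y_1,B)+V_{x(t_2)}(B',y_2)+\eta\bigr]\Bigr).
\end{equation}
Legs can be concatenated. Their costs add up, together with the switching cost $V$ between the two pieces at each junction.

Any guide over $x(\cdot)$ from $B$ to $B'$ yields the bound~\eqref{leg} with
\begin{equation}\label{guidecost}
I=\int_{t_1}^{t_2}\ell_\tau\bigl(\zeta(At),\dot x(t)\bigr)\,\dd t .
\end{equation}
The bound is uniform over guides with a given $C_1$. It is realized on an event where $Z$ is within $A^{-1/3}$ of the guide, outside an initial and a final window of bounded length.

To see this, use Lemma~\ref{L2} in the two windows to reach and to leave the guide. In between, iterate Proposition~\ref{P4} along a grid of mesh $\tau$. Averaged over the offset of the grid in $[0,\tau)$, the sum of the exponents is $AI+o(A)$. Some offset therefore does at least as well.

\subsection{Three kinds of legs}

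Let $\Theta(u)=1+u\log(1+u)$. This function is convex and increasing, and satisfies $\Theta(2u+1)\leqslant C\Theta(u)$. For $x$ in the box and $m$ carried by $\cR_x$, assumption (A1) gives
\begin{equation}\label{growth}
c\,\Theta(|v|)\leqslant1+L(x,m,v)\leqslant C\,\Theta(|v|).
\end{equation}
Above the box, we also have $\log\det\Sigma_\tau\leqslant C\tau$.

\textbf{(A) Equilibrium legs.} A Lipschitz path $(x(t),e(t))$ of equilibria gives the guide $\gamma(s)=e(s/A)$. Let $\tau\to\infty$ in~\eqref{guidecost}, and use~\eqref{cov} and Fatou's lemma. The cost is at most
\[
\int\bigl[L(x,\delta_e,\dot x)+\Gamma(x,\delta_e)\bigr]\dd t,
\]
and the occupation measure of $Y$ tends to $\dd t\,\delta_{e(t)}$.

\textbf{(B) Continuation legs.} Let $B$ be a persistent piece of $\cR_{x_0}$, and let $x(\cdot)$ be affine with values in the ball of (F3). For $y\in B$, take a solution $\sigma$ of $\dot\sigma=\vartheta_{x(s/A)}(\varphi_\sigma y)$ and put
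\begin{equation}\label{cont}
\gamma_y(s)=\psi_{x(s/A)}\bigl(\varphi_{\sigma(s)}y\bigr).
\end{equation}
By (F3), this defines a guide along the continuation of $B$. The cost of the leg is at most $C\int\Theta(|\dot x|)\,\dd t$, where $C$ depends only on the box.

\textbf{(C) Ergodic legs.} On a basic set, we gain the entropy by adding the probabilities of many guides.

\begin{lemma}\label{L4}
Let $m$ be an ergodic measure on a basic set $B$ of $\cR_{x_0}$, with $x_0\in\cX^\circ$. Let $v\in\R^d$ and $\eta>0$. There is $r>0$ such that every affine path with $|x(\cdot)-x_0|\leqslant r$ and $|\dot x-v|\leqslant r$ defines a leg, along the continuation of $B$, of cost at most
\[
(t_2-t_1)\bigl[L(x_0,m,v)+\Gamma(x_0,m)+\eta\bigr].
\]
On the corresponding event, the time-averaged occupation measure of $Y$ is within $\eta$ of $m$ in the bounded-Lipschitz distance.
\end{lemma}

\begin{proof}
Take $t_1=0$ and put $s_A=At_2$. By the ergodic theorem and~\eqref{cov}, we can fix $\tau$ with
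\[
\int\ell_\tau((x_0,y),v)\,m(\dd y)\leqslant L(x_0,m,v)+\Lambda(x_0,m)+\eta .
\]
By Egorov's theorem, the empirical measures of orbits converge to $m$ uniformly on a set of measure at least $1/2$. By (F2), this set contains a $((1-\eta)s_A,\delta)$-separated set $F$ with at least $\exp(s_A[h(x_0,m)-C\eta])$ points. Here $\delta$ does not depend on $r$.

For $y\in F$, consider the guide~\eqref{cont}, with its time change normalized by $\sigma_y(\sqrt A)=0$. Then $|\dot\sigma_y-1|\leqslant Cr$ and $|\gamma_y-\varphi_{\sigma_y}y|\leqslant Cr$. For small $r$ and large $A$, the occupation measure of each guide is thus within $\eta/2$ of $m$, and~\eqref{guidecost} is at most $t_2[L+\Lambda+2\eta]$.

The time changes differ from one guide to another, so the guides need not be separated. Put $\delta'=\delta/(12\max_B|b(x_0,\cdot)|)$. Sample the $Cr$-Lipschitz function $\sigma_y(s)-s$ with step $\delta'/(Cr)$, and round the samples to multiples of $\delta'$. There are at most $C\,3^{Crs_A/\delta'}$ outcomes, which is below $e^{\eta s_A}$ for small $r$. Keep only the points of $F$ with the most frequent outcome. Their time changes differ by at most $3\delta'$.

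For two retained points $y\neq y'$, there is a time $s\in[\sqrt A,s_A-\sqrt A]$ with $|\varphi_{\sigma_y(s)}y-\varphi_{\sigma_y(s)}y'|>\delta$. At this time,
\[
|\gamma_y(s)-\gamma_{y'}(s)|\geqslant\delta-\delta/4-2Cr\geqslant\delta/2 .
\]
The events attached to the retained guides are therefore disjoint. Adding their probabilities proves the lemma, with $C\eta$ in place of $\eta$.
\end{proof}

\subsection{Approximation of a path by legs}

Let $\omega$ be an interior path of finite action, with $y'\in\cY^\circ$. We prove that, for every neighborhood $\mathcal O$ of $\omega$,
\begin{equation}\label{pinned}
\liminf_{A\to\infty}\frac1A\log\PP\bigl(\omega_A\in\mathcal O,\ Z(AT)=[(x(T),y')]_A\bigr)\geqslant-S_T(\omega).
\end{equation}
Choose the box so that its interior contains $x([0,T])$, and fix $\eta>0$.

We will use the following \emph{one-sided continuity}. As $t'\downarrow t$, both pieces $B_{t'}^\pm$ are eventually contained in any neighborhood of $B_t^+$. The same holds for $B_t^-$ as $t'\uparrow t$. Indeed, these pieces meet the neighborhood by admissibility, are connected, and lie close to $\cR_{x(t)}$.

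\textbf{(a) Good intervals.} Call $[t,t+\Delta]$, with $\Delta\leqslant\eta$, \emph{good} if it carries consecutive legs from $(x(t),B_t^+)$ to $(x(t+\Delta),B_{t+\Delta}^-)$, without switches, such that:
\begin{itemize}
\item their total cost is at most $\int_t^{t+\Delta}(\ell+\eta)$;
\item their slow path is within $\eta$ of $x(\cdot)$;
\item their averaged occupation measure is within $\eta$ of $\Delta^{-1}\int_t^{t+\Delta}m_{t'}\,\dd t'$.
\end{itemize}
We claim that almost every $t$ is the left end of arbitrarily short good intervals. We may assume that $t$ is a Lebesgue point of $\dot x$, $m$ and $\ell$, with $\ell(t)<\infty$. Then $B_t^-=B_t^+=:B$, and $m_t$ is an invariant measure on $B$.

Suppose first that $B$ is an equilibrium. Then $t$ belongs to one of the sets $\{t':(x(t'),B_{t'}^-)\in\cS_j\}$, with $\cS_j$ as in (F4). Apart from countably many $t$, this set contains $t+\Delta$ for arbitrarily small $\Delta>0$. Join $x(t)$ to $x(t+\Delta)$ by a straight segment in a chart of the base of $\cS_j$. Its velocity is $\dot x(t)+o(1)$. Its lift is an equilibrium leg of cost at most $\Delta(\ell(t)+o(1))$, because $\Gamma(x,\delta_e)$ is continuous on the set of equilibria.

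Suppose next that $B$ is a basic set. For small $\Delta$, the piece $B_{t+\Delta}^-$ is its continuation. By the ergodic decomposition of entropy, there is a finite convex combination $m'=\sum_i\beta_im^i$ of ergodic measures, arbitrarily close to $m_t$, with
\[
\sum_i\beta_i\Gamma(x(t),m^i)\leqslant\Gamma(x(t),m_t)+\eta/4 .
\]
Let $p$ attain the supremum in $L(x(t),m',\dot x(t))$, and put $v^i=\int\nabla_p\cH\,\dd m^i$. Then
\[
\sum_i\beta_iv^i=\dot x(t),\qquad\sum_i\beta_iL(x(t),m^i,v^i)=L(x(t),m',\dot x(t)).
\]
Apply Lemma~\ref{L4} successively, with durations $\beta_i\Delta$ and velocities $v^i+o(1)$ adjusted to end at $x(t+\Delta)$. This proves the claim.

By Vitali's theorem, there are finitely many disjoint good intervals such that the integral of $1+\ell$ over their complement is at most $\eta$. This complement is a finite union of intervals, which we call gaps.

\textbf{(b) Crossing a gap.} Inside a gap, the path may switch infinitely often. We show that a gap $(t_1,t_2)$ can still be crossed, from $(x(t_1),B^+_{t_1})$ to $(x(t_2),B^-_{t_2})$, by finitely many legs. For any $\varepsilon>0$, their total cost, switches included, can be made at most
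\begin{equation}\label{gap}
C\int_{t_1}^{t_2}(1+\ell)\,\dd t+\sum_{t_1<t<t_2}V_{x(t)}(B_t^-,B_t^+)+\varepsilon,
\end{equation}
where $C$ depends only on the box.

Order the symbols $(t,\pm)$ chronologically, from $(t_1,+)$ to $(t_2,-)$. Give the symbol $(t,\pm)$ the position $\{x(t)\}\times B_t^\pm$. The symbols of a closed order interval whose position lies in a given $\overline\cS_j$ have a first and a last element, if there are any. This follows from one-sided continuity, since basic sets contain no equilibrium.

Take the first symbol positioned at an equilibrium, and a set $\overline\cS_j$ containing that position. Go to the last symbol positioned in $\overline\cS_j$. If their times $t<t'$ differ, replace the path between them by an arc from (F4). This arc can be run as an equilibrium leg with
\[
|\dot x|\leqslant1+C\,\frac{|x(t')-x(t)|}{t'-t}.
\]
By~\eqref{growth} and Jensen's inequality, its cost is at most $C\int_t^{t'}(1+\ell)$. Repeat from this last symbol, using only the sets $\overline\cS_j$ not yet used. The procedure stops after finitely many steps.

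What remains is a finite number of original switches, and of open intervals on which every position is a basic set. Let $t$ be the left end of such an interval. If $B_t^+$ is an equilibrium, it is persistent by (A3). We then follow its continuation over a short chord from $x(t)$ to $x(t+\Delta)$, and switch to $B_{t+\Delta}^+$. By one-sided continuity, the cost of this switch tends to $0$ with $\Delta$. The right end is treated in the same way.

We are left with compact intervals on which every position is a basic set. By (F3) and compactness, each splits into finitely many intervals on which the position is the continuation of a fixed basic set. On these, replace $x(\cdot)$ by its chord and use a continuation leg. The cost is again at most $C\int(1+\ell)$. Each original switch is used at most once, so~\eqref{gap} holds. The new slow path stays within $C\int_{t_1}^{t_2}(1+\ell)$ of the original one.

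\textbf{(c) Conclusion.} Concatenate all legs, keeping the original switches at the ends of the good intervals and gaps, including those at times $0$ and $T$. The total cost is at most $S_T(\omega)+C\eta$. For small $\eta$ and large $A$, the resulting trajectories lie in $\mathcal O$. This proves~\eqref{pinned}.

A terminal point $y'\in\partial\cY$ is handled by approximation from $\cY^\circ$, in view of the definition of $V$. The lower bound of Theorem~\ref{T1} follows. If $\cX=\R^d$, then $S_T=\underline S$, which is lower semicontinuous. It is a good rate function by exponential tightness. The proof of Theorem~\ref{T1} is complete.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{T2}}\label{sec:stat}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first note that $Q$ is finite between interior points. Let $x$ lie on the segment joining their slow coordinates. If $\cR_x$ has a persistent piece, this piece continues on both sides of $x$. Otherwise, by (A3), the nonempty sets $\cR_{x'}$ consist of equilibria for $x'$ near $x$. The curve selection lemma then gives a continuous branch of equilibria on each side. By compactness, finitely many such branches and switches form a path of finite action.

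Fix $\eta>0$. Let $U_i$ be the open $r$-neighborhood of $\{x_i\}\times B_i$, let $U=\bigcup_iU_i$, and put $z_i^A=[z_i]_A$.

\textbf{(a) Communication inside $U_i$.} For small $r$ and large $A$,
\begin{equation}\label{comm}
\PP_z(Z(At)=z')\geqslant e^{-\eta A}
\end{equation}
for all lattice points $z,z'\in U_i$ and all $t\in[r,2r]$. Indeed, follow a guide~\eqref{cont} over the segment joining the two slow coordinates. The speed is at most $2$, so Proposition~\ref{P4} with $\tau=2$ gives a cost of at most $Cr$. By Lemma~\ref{L2}, reaching and leaving the guide cost at most $\eta/2$ when $r$ is small.

It follows that $\Pi_A(z)\leqslant e^{\eta A}\Pi_A(z_i^A)$ on $U_i$. The set $U_i$ has polynomially many lattice points, and the jump rates there are $O(A)$. For fixed $T$, the stationary process therefore satisfies
\begin{equation}\label{visit}
\PP(Z\text{ visits }U_i\text{ during }[0,AT])\leqslant e^{2\eta A}\,\Pi_A(z_i^A).
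\end{equation}

\textbf{(b) Return to $U$.} For every $\kappa$ there is $T$ such that, in the stationary regime,
\begin{equation}\label{avoid}
\PP(Z\text{ avoids }U\text{ during }[0,AT])\leqslant e^{-\kappa A}.
\end{equation}
By (B1), choose a compact set $\cK$ with $\Pi_A(\cK^c)\leqslant e^{-2\kappa A}$, and take $T_0$ from (B2). The paths that spend zero time in $U$ form a closed set.

The probability of avoiding $U$ during $[0,AT_0]$ is at most $e^{-cA}$, uniformly over initial states in $\cK$. Otherwise it would be $e^{-o(A)}$ along a sequence of converging initial states. Exponential tightness and~\eqref{local} would then give a path of zero action in the closed set, contrary to (B2). By the Markov property, avoiding $U$ during $[0,jAT_0]$ has probability at most $je^{-2\kappa A}+e^{-jcA}$. This proves~\eqref{avoid}.

\textbf{(c) The decay rate.} Pass to a subsequence along which the limits
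\[
H_i=-\lim A^{-1}\log\Pi_A(z_i^A)
\]
exist in $[0,\infty]$. Since $\eta$ is arbitrary, \eqref{visit} and~\eqref{avoid} give $\min_iH_i=0$. For every $T'$, stationarity gives
\[
\Pi_A([z]_A)\geqslant\Pi_A(z_i^A)\,\PP_{z_i^A}\bigl(Z(AT')=[z]_A\bigr).
\]
With~\eqref{pinned} and (B3), this bounds the decay rate at $z$ from above by $H_i+Q(z_i,z)$. In particular, all the $H_i$ are finite.

Conversely, decompose the event $Z(AT)=[z]_A$ at the first visit to $U$:
\[
\Pi_A([z]_A)\leqslant e^{-\kappa A}+\sum_ie^{2\eta A}\Pi_A(z_i^A)\sup_{z'\in U_i,\ t\leqslant T}\PP_{z'}\bigl(Z(At)=[z]_A\bigr).
\]
By~\eqref{comm}, we can prepend a passage from $z_i^A$ to $z'$ so that the total duration is a multiple of $r$. The supremum is thus at most
\[
e^{\eta A}\max_{1\leqslant j\leqslant T/r+2}\PP_{z_i^A}\bigl(Z(Ajr)=[z]_A\bigr).
\]
By~\eqref{local} and exponential tightness, this is at most $\exp(-A[Q(z_i,z)-2\eta])$. Hence~\eqref{decay} holds along the subsequence.

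\textbf{(d) Identification of the $H_i$.} Let $U_I=\bigcup_{i\in I}U_i$, and let $\phi_I$ denote the left side of~\eqref{balance}. A \emph{crossing} from $I$ is an excursion that leaves $U_I$ and reaches $U_{I^c}$ before returning to $U_I$. Crossings from $I$ and from $I^c$ alternate, so their stationary rates are equal.

For $i\in I$ and $j\notin I$, the event $\{Z(0)=z_i^A,\ Z(AT')=z_j^A\}$ contains a crossing from $I$. The rate is therefore at least $e^{-A(\phi_I+\eta)}$.

Now suppose that a crossing from $I$ begins in $[0,1]$. Then either $U$ is avoided during $[1,1+AT]$, or some $U_i$ with $i\in I$ and then some $U_j$ with $j\notin I$ are visited before time $1+AT$. Use~\eqref{avoid} with $\kappa$ large, and argue as in (c), applying~\eqref{comm} at both ends. The probability is at most $e^{-A(\phi_I-C\eta)}$, with $C$ an absolute constant. The number of such crossings is dominated by a Poisson variable of mean $O(A)$, so the rate obeys a bound of the same form.

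Letting $\eta\to0$ gives $\phi_I=\phi_{I^c}$, which is~\eqref{balance}.

Uniqueness follows from the usual argument for balanced weights on a graph~\cite{Sch}. Suppose two solutions differ by a nonconstant vector, and let $I$ be the set where the difference is minimal. The left sides of~\eqref{balance} then differ by this minimum, while the right sides differ by strictly more. This is impossible. The limit thus does not depend on the subsequence, and Theorem~\ref{T2} is proved.

\begin{remark}\label{R1}
Condition \textnormal{(B3)} holds if $d=1$ and the fast rates do not depend on $x$. If a path touches $x=0$, choose a positive level below both of its endpoints. Delete the part between the first and the last visit to this level, and insert a single switch. By the triangle inequality for $V$, the action does not increase.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{C1}]
Limit sets are chain recurrent, so every orbit converges to $e(x)$. Orbits started in $\cY^\circ$ stay there, by the monomial form of the rates. Hence $V_x(y,e(x))=0$.

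If $D_yb(x,e(x))$ had an eigenvalue with positive real part, some point $y\neq e(x)$ would converge to $e(x)$ in both directions of time. It would be chain recurrent, which is excluded. So $\Gamma(x,\delta_{e(x)})=0$. The formula for $S_T$ follows from~\eqref{action}, and the one for $H$ from~\eqref{decay}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
Here $b=\theta(1-y)$, and (A1)--(A3) hold with $e(x)=1$. A stationary distribution exists for $\varrho<1$; see~\cite{NSS}.

To check exponential tightness, choose $\varepsilon>0$ with $\alpha e^\varepsilon<\mu/(1+\varepsilon)$. Separating the cases $y<\varepsilon x$ and $y\geqslant\varepsilon x$ gives
\[
\Omega_Ae^{\varepsilon Ax}\leqslant-c\,e^{\varepsilon Ax}+Ce^{Ay}.
\]
In the stationary regime, $AY$ is dominated by a Poisson variable of mean $A$. Thus $\EE e^{AY}\leqslant e^{2A}$, and the drift inequality gives $\EE e^{\varepsilon AX}\leqslant Ce^{2A}$. This proves (B1).

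Paths of zero action solve $\dot x=\alpha-\mu x/(x+1)$. So (B2) holds with the single point $z_1=(x^*,1)$, where $x^*=\varrho/(1-\varrho)$. Remark~\ref{R1} gives (B3).

The second root of $\cH(x,1,\cdot)$ is $p(x)=\log\frac{x}{\varrho(x+1)}$. Hence $L\geqslant p(x)\dot x$, with equality along time-reversed fluid paths. It follows that $H(x,1)=\int_{x^*}^xp=\Phi(x)$. The same argument for $\cG$ gives $V_x(1,y)=\int_1^y\log u\,\dd u=\Psi(y)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem~\ref{T3}}\label{sec:ex}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Assumptions (A1)--(A3) hold with $\cR_x=\{1,2,3\}$. The holding cost is $0$ at $1$ and $3$, and $\theta$ at $2$.

The process $AX$ is dominated by the birth-and-death chain with constant arrival rate $\alpha_1<\mu$, whose stationary law is negative binomial. The process $AY$ is an autonomous birth-and-death chain with $c_+/c_-\to0$ at infinity. This gives (B1).

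A path of zero action spends no time at $2$, so it solves $\dot x=\alpha_0-\mu x/(x+1)$. Hence (B2) holds with $z_1=(x^*,1)$ and $z_2=(x^*,3)$, where $x^*=\alpha_0/(\mu-\alpha_0)$. Remark~\ref{R1} gives (B3). By Theorem~\ref{T2}, it remains to estimate $Q(z_i,(x,y))$ for large $x$.

\textbf{(a)} Let $0<p<\min(p_0,p_1)$. There is $\bar x>x^*$ such that $\cH(x,e,p)\leqslant\Gamma(x,\delta_e)$ for all $x\geqslant\bar x$ and $e\in\{1,2,3\}$. Then $\ell\geqslant p\dot x$ after the last visit to $\bar x$. Thus $Q(z_i,(x,y))\geqslant p(x-\bar x)$.

\textbf{(b)} Let $(e,p)$ be $(1,p_0)$ or $(2,p_1)$. Switch to $e$, move at the constant velocity
\[
v=\alpha(e)\exp(p)-\mu\exp(-p)>0,
\]
and finally switch to $y$. The two switching costs do not depend on $x$. As $x\to\infty$, the running cost $\ell$ tends to $pv$. Hence $Q(z_i,(x,y))\leqslant px+o(x)$.

This proves the limit. The left side of~\eqref{root} is convex, vanishes at $0$, and equals $(\alpha_1-\alpha_0)(\mu/\alpha_0-1)$ at $p_0$. The criterion for $p_1<p_0$ follows, and Theorem~\ref{T3} is proved.

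\begin{remark}
Equation~\eqref{root} has a formal interpretation in the singular perturbation method. For $k=1$, inserting $\exp(-AH-h_0)$ in the Kolmogorov equations gives $\cG(z,\partial_yH)=0$ at leading order. In~\cite{NSS} the root $\partial_yH=0$ is discarded, and Corollary~\ref{C2} confirms this choice for that queue. If this root is kept, the next order reads
\[
\cH(z,\partial_xH)=\partial_yb-b\,\partial_yh_0 .
\]
At an unstable equilibrium this is $\cH=\Gamma$. The discarded root thus corresponds to sojourns on unstable branches.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Under (A1)--(A3), the large deviations of the singularly scaled process~\eqref{gen} are governed by three costs: moving the slow component, switching the fast one, and holding it on an invariant measure. With (B1)--(B3), these costs determine the stationary decay rate at interior points. Replacing the fast component by its equilibrium is exact on the logarithmic scale when that equilibrium is the whole recurrent set. Theorem~\ref{T3} shows that it can fail otherwise.

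Three questions remain open here. We have not proved a lower bound for slow paths that touch the boundary of an orthant, and we have not studied prefactors. Finally, homoclinic loops are excluded by (A3). We do not expect~\eqref{action} to hold for them, because an orbit attracted by such a loop spends most of its time near the saddle with no help from the noise.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Lemmas~\ref{L1} and~\ref{L2}}\label{app}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\begin{proof}[Proof of Lemma~\ref{L1}]
With independent unit Poisson processes $\mathcal P_j$ and $\mathcal Q_l$, write
\[
Z(s)=Z(0)+\frac1A\sum_j(u_j,u_j')\,\mathcal P_j\Bigl(\int_0^sa_j(Z)\Bigr)+\frac1A\sum_l(0,v_l)\,\mathcal Q_l\Bigl(A\int_0^sc_l(Z)\Bigr).
\]
Stop the process when it is at distance $1$ from the orbit. By Gronwall's lemma, a deviation larger than $\rho$ forces
\[
\mathcal P_j(C)\geqslant cA\rho\quad\text{or}\quad\sup_{u\leqslant C}|\mathcal Q_l(Au)-Au|\geqslant cA\rho
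\]
for some $j$ or $l$. The exponential inequalities for Poisson processes give (a).

By (a), the integrals of $a_j(Z)$ and $c_l(Z)$ converge in probability to their values along the orbit of $z$. This identifies the limit of $N_j$. The processes $A^{-1/2}(\mathcal Q_l(Au)-Au)$ converge to Brownian motions independent of the $\mathcal P_j$. The slow transitions contribute $O(A^{-1/2})$ to $\xi_A$. Linearizing the drift, as in Kurtz's central limit theorem~\cite[Chap.~11]{EK}, gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
\textbf{(a)} By (A1), a bounded number of slow transitions brings $X$ to $x'$. They occur within time $1/A$, with no other transition, with probability at least $A^{-C}$. Forbidding further slow transitions costs a factor at least $e^{-Cs}$ and leaves the fast process with frozen $x'$.

The classical lower bound for jump processes with positive smooth rates~\cite[Chap.~5]{SW} is locally uniform in the frozen parameter. Applied near an almost optimal interior path, it brings $Y$ within $C\rho$ of $y'$ at time $s-\rho$. By (A1), a prescribed sequence of $n\leqslant C\rho A$ fast jumps then leads exactly to $y'$. This sequence, and nothing else, occurs in the remaining time with probability at least
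\[
e^{-C\rho A}\,\frac{(c\rho A)^n}{n!}\geqslant e^{-C'\rho A}.
\]
Let $\rho\to0$.

\textbf{(b)} Upper semicontinuity follows by perturbing an almost optimal piecewise linear path.

Given $\eta>0$, transitivity and compactness provide $s_1$ such that any two points of a piece $B$ are joined in time at most $s_1$, at cost at most $\eta$. For $y,y'\in B$, follow the orbit from $y$ to $\varphi^x_sy$, slightly accelerated to leave time for such a connection to $y'$. Since $\cG^*(z,(1+\varepsilon)b(z))=O(\varepsilon^2)$, the acceleration costs $O(s_1^2/s)$. Thus $V^s_x\to0$ uniformly on $B\times B$. Concatenation with an almost optimal path gives the general case.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bor} R. B\"orner, R. Deeley, R. R\"omer, T. Grafke, V. Lucarini and U. Feudel, \emph{Saddle avoidance of noise-induced transitions in multiscale systems}, arXiv:2311.10231.

\bibitem{BR} R. Bowen and D. Ruelle, \emph{The ergodic theory of Axiom A flows}, Invent. Math. 29 (1975).

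\bibitem{BDG} A. Budhiraja, P. Dupuis and A. Ganguly, \emph{Large deviations for small noise diffusions in a fast Markovian environment}, Electron. J. Probab. 23 (2018).

\bibitem{BZ} A. Budhiraja and P. Zoubouloglou, \emph{Large deviations for small noise diffusions over long time}, Trans. Amer. Math. Soc. Ser. B 11 (2024).

\bibitem{Con} G. Contreras, \emph{Regularity of topological and metric entropy of hyperbolic flows}, Math. Z. 210 (1992).

\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}, Wiley, 1986.

\bibitem{FH} T. Fisher and B. Hasselblatt, \emph{Hyperbolic Flows}, European Mathematical Society, 2019.

\bibitem{FW} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{GV} T. Grafke and E. Vanden-Eijnden, \emph{Non-equilibrium transitions in multiscale systems with a bifurcating slow manifold}, arXiv:1704.06723.

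\bibitem{Kat} A. Katok, \emph{Lyapunov exponents, entropy and periodic orbits for diffeomorphisms}, Publ. Math. IH\'ES 51 (1980).

\bibitem{Kif90} Y. Kifer, \emph{Principal eigenvalues, topological pressure, and stochastic stability of equilibrium states}, Israel J. Math. 70 (1990).

\bibitem{Kif09} Y. Kifer, \emph{Large deviations and adiabatic transitions for dynamical systems and Markov processes in fully coupled averaging}, Mem. Amer. Math. Soc. 201 (2009).

\bibitem{KS} R. C. Kraaij and M. C. Schlottke, \emph{A large deviation principle for Markovian slow-fast systems}, arXiv:2011.05686.

\bibitem{Kur} K. Kurdyka, \emph{On a subanalytic stratification satisfying a Whitney property with exponent 1}, in Real Algebraic Geometry, Lecture Notes in Math. 1524, Springer, 1992.

\bibitem{LMM} R. de la Llave, J. M. Marco and R. Moriy\'on, \emph{Canonical perturbation theory of Anosov systems and regularity results for the Livsic cohomology equation}, Ann. of Math. 123 (1986).

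\bibitem{LSW} Y. Lu, A. Stuart and H. Weber, \emph{Gaussian approximations for transition paths in Brownian dynamics}, arXiv:1604.06594.

\bibitem{NSS} R. Nasri, F. Simatos and A. Simonian, \emph{Singular perturbation for a two-class Processor-Sharing queue with impatience}, arXiv:2105.02607.

\bibitem{PST} F. J. Pinski, A. M. Stuart and F. Theil, \emph{$\Gamma$-limit for transition paths of maximal probability}, J. Stat. Phys. 146 (2012).

\bibitem{Pop} L. Popovic, \emph{Large deviations of Markov chains with multiple time-scales}, Stochastic Process. Appl. 129 (2019).

\bibitem{Puh} A. A. Puhalskii, \emph{On large deviations of coupled diffusions with time scale separation}, Ann. Probab. 44 (2016).

\bibitem{Sch} H. Schneider and M. H. Schneider, \emph{Max-balancing weighted directed graphs and matrix scaling}, Math. Oper. Res. 16 (1991).

\bibitem{SW} A. Shwartz and A. Weiss, \emph{Large Deviations for Performance Analysis}, Chapman \& Hall, 1995.

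\bibitem{SS} F. Simatos and A. Simonian, \emph{Mobility can drastically improve the heavy traffic performance from $\frac{1}{1-\varrho}$ to $-\log(1-\varrho)$}, arXiv:1909.04383.

\bibitem{You} L.-S. Young, \emph{Some large deviation results for dynamical systems}, Trans. Amer. Math. Soc. 318 (1990).

\end{thebibliography}

\end{document}
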